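# How Much Causal Evidence Is There in Heteroscedastic Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples it takes to tell cause from effect in the model $Y=f(X)+\alpha s(X)N$, with $f$ increasing, as the noise level $\alpha$ tends to zero. We compute the squared Hellinger distance to the nearest anti-causal model, whose regression function, scale and noise law may be arbitrary. Under regularity conditions, and apart from the bivariate Gaussian, this distance is asymptotic to $c\alpha^k$ with an explicit $c>0$ and $k\in\{1,2,4,6\}$. A jump in the noise variance gives $k=1$, and smooth models with non-Gaussian noise give $k=2$. With Gaussian noise, heteroscedasticity can cancel non-linearity: if $s^2\propto f'$, the leading term vanishes and the next one depends on the Schwarzian derivative of $f$. Noise that fans out linearly around a line gives $k=6$. We show that order $\alpha^{-k}$ samples are necessary, and give a regression-free algorithm that attains this rate up to a logarithm without knowing the model.

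## 1. Introduction

Conditional independence cannot distinguish $X\to Y$ from $Y\to X$, so bivariate causal inference needs assumptions on the mechanism. Two sources of asymmetry have been studied in the limit of small noise. Blöbaum et al. (2018) use non-linearity of the regression function. Xu et al. (2022) use heteroscedasticity, observing that regions of different noise variance overlap when viewed from the effect. They build the HECI algorithm on this observation and conjecture that its score also works when both sources are present.

As the noise shrinks, however, so does the overlap. In this work we ask how much evidence the overlap contains, and whether it adds to the evidence from non-linearity. We measure evidence by the distance to the closest anti-causal model, so that the answer applies to every method.

We find that heteroscedasticity can be worth very different amounts. As an example, consider the two noise patterns that motivate Xu et al., with a linear $f$, Gaussian noise, and a cause whose density fades out smoothly. If the variance changes at a threshold, about $\alpha^{-1}$ samples reveal the direction. If the noise fans out linearly, about $\alpha^{-6}$ samples are needed, as for constant variance.

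Nor do the two sources add up. With Gaussian noise, either $f(x)=e^x$ or $s(x)=e^{x/2}$ alone reveals the direction from about $\alpha^{-2}$ samples. Together they require about $\alpha^{-4}$. The cancellation occurs whenever the variance is proportional to the slope of the mean, the relation that defines a canonical link in generalized linear models (McCullagh & Nelder, 1989).

Sec. 2 specifies the model and gives the exponents and constants. Sec. 3 presents an algorithm that attains all four exponents. We cover related work in Sec. 4, work out examples in Sec. 5, and conclude in Sec. 6. All proofs are in the appendix.

## 2. Theory

We consider iid observations of two real variables, without confounding or selection.

### 2.1. Heteroscedastic Noise Models

For $0<\alpha\le1$, let $P_\alpha$ be the law of $(X,Y)$, where

$$Y=f(X)+\alpha\,s(X)\,N,\qquad N\perp\!\!\!\perp X .$$

The cause $X$ has density $p$, and $N$ has density $\psi^2$ with $\psi\ge0$. Call a smooth function on $\mathbb R$ *moderate* if it is bounded below by a positive constant, and it and each of its derivatives is bounded. We assume that

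1. $\psi$ is a Schwartz function, $\mathrm EN=0$, $\mathrm{Var}\,N=1$, and $\mathrm Ee^{c|N|}<\infty$ for some $c>0$;
2. $f'$ is moderate;
3. finitely many *knots* cut $\mathbb R$ into intervals, on each of which $s$ agrees with a moderate function and $\sqrt p$ with a Schwartz function.

Both $X$ and $N$ may have bounded support. Any smooth positive function on $[0,1]$ has a moderate extension, and decreasing $f$ is covered by reflecting $Y$.

We consider two kinds of models.

- A model is **abrupt** if at some knot the one-sided limits satisfy $(p_-,s_-)\ne(p_+,s_+)$ and $p_-+p_+>0$. Examples are a step in the variance and a uniform cause.
- A model is **smooth** if it has no knots, $I=\{p>0\}$ is an interval, and $(\log p)^{(j)}=O(p^{-\epsilon})$ on $I$ for all $j\ge1$ and $\epsilon>0$. Gaussian, logistic and logit-normal causes qualify.

Let $\mathcal B$ consist of all laws of the form $X=g(Y)+t(Y)M$ with $M\perp\!\!\!\perp Y$. Here $g$ and $t>0$ are any measurable functions, and $Y$ and $M$ have any densities. The **evidence** for $X\to Y$ is

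$$\mathcal E(\alpha)=\inf_{Q\in\mathcal B}H^2(P_\alpha,Q),\qquad H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$

It is unchanged by normalizing or standardizing the variables.

For $\theta=(m,l)\in\mathbb R^2$, put $T_\theta v(u)=e^{l/2}v(m+e^lu)$. These maps form a unitary group on $L^2(\mathbb R)$ and act on root densities by changing location and scale. Let $\mathcal C=\{cT_\theta\psi: c\in\mathbb R,\ \theta\in\mathbb R^2\}$, and let $\Pi$ be the orthogonal projection onto $\{\psi,\psi',u\psi'\}^\perp$. Finally, put

$$\sigma=s/f',\qquad w=p/s .$$

### 2.2. Abrupt Models

Suppose that $f^{-1}(Y)$ lies at signed distance $\alpha\tau$ from a knot. Then $X$ may come from either side of the knot. After rescaling, its unnormalized conditional root density tends to the splice

$$\Phi_\tau(u)=\begin{cases}\sqrt{p_+/\sigma_+}\;\psi(u/\sigma_+),&u<\tau,\\ \sqrt{p_-/\sigma_-}\;\psi(u/\sigma_-),&u>\tau.\end{cases}$$

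This is the overlap described by Xu et al., and it carries all the evidence at leading order.

**Theorem 1.** *For an abrupt model, $\mathcal E(\alpha)=c_1\alpha+o(\alpha)$, where*

$$c_1=\sum_{\text{knots}}\int_{\mathbb R}\mathrm{dist}(\Phi_\tau,\mathcal C)^2\,d\tau\ \in(0,\infty).$$

### 2.3. Smooth Models

Without jumps, the evidence comes from slow changes in the shape of the law of $X$ given $Y$. Define functions $A_j$ and $B_j$ of $x$ by

$$\frac{f(x)-f(x-\sigma(x)t)}{s(x-\sigma(x)t)}=t+A_1t^2+A_2t^3+A_3t^4+O(t^5),\qquad B_j=\sigma^j(\log w)^{(j)}.\tag{1}$$

A calculation in Appendix A.3 gives

$$A_1=\frac\sigma2\Big(\log\frac{s^2}{f'}\Big)',\qquad 6A_2=\sigma\sigma''+2A_1\sigma'+4A_1^2-4\sigma A_1'.\tag{2}$$

In expectations, these functions are evaluated at $X$. For an $L^2$-valued variable $V$, we write $\mathrm{Var}\,V=\mathrm E\|V-\mathrm EV\|^2$.

**Theorem 2.** *For a smooth model, $\mathcal E(\alpha)=c_2\alpha^2+o(\alpha^2)$, where*

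$$c_2=\mathrm{Var}\big[A_1\,\Pi(u^2\psi')-\tfrac12B_1\,\Pi(u\psi)\big].$$

*If $N$ is not Gaussian, then $c_2>0$. If $N$ is Gaussian, then $c_2=\frac32\mathrm{Var}(A_1)$.*

### 2.4. Cancellation

Heteroscedasticity and curvature enter $A_1$ with opposite signs. Under Gaussian noise, each skews the law of $X$ given $Y$. The skews may cancel, or sum to a constant that an anti-causal model absorbs into its noise law. The next theorem determines what is left. Put

$$F=(4A_2-7A_1^2)B_1-\tfrac32A_1B_2-\tfrac16B_3 .$$

**Theorem 3.** *Consider a smooth model with Gaussian noise in which $A_1$ is constant on $I$.*

*(a) We have $\mathcal E(\alpha)=c_4\alpha^4+o(\alpha^4)$, where $c_4=6\,\mathrm{Var}(A_2)$. In particular, if $s^2\propto f'$ on $I$, then*

$$c_4=\tfrac1{24}\mathrm{Var}(\sigma^2Sf),\qquad Sf=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2 .$$

*(b) If $A_2$ is also constant on $I$, then $\mathcal E(\alpha)=c_6\alpha^6+o(\alpha^6)$, where*

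$$c_6=\tfrac32\mathrm{Var}(F-10A_3)+30\,\mathrm{Var}(A_3).$$

*(c) In case (b), $c_6>0$ unless $(X,Y)$ is bivariate Gaussian, in which case $\mathcal E\equiv0$.*

Part (c) shows that the hierarchy stops. Every abrupt or smooth model other than the bivariate Gaussian has an **exponent** $k\in\{1,2,4,6\}$ with $\mathcal E(\alpha)\sim c_k\alpha^k$ and $c_k>0$. In particular, it is identifiable for all sufficiently small $\alpha$.

Cancellation persists when the noise is known to be Gaussian, as the likelihood of HECI assumes. Let $\mathcal E_G$ be the evidence against only those $Q\in\mathcal B$ with Gaussian $M$.

**Proposition 1.** *For a smooth model with Gaussian noise, $\mathcal E_G(\alpha)/\alpha^2\to\frac32\mathrm EA_1^2$. If $s^2\propto f'$ on $I$, then $\mathcal E_G(\alpha)/\alpha^4\to\frac1{24}\mathrm E(\sigma^2Sf)^2$. If moreover $f$ is a Möbius map on $I$, then $\mathcal E_G(\alpha)/\alpha^6\to\frac1{24}\mathrm EB_3^2$.*

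We sketch the proofs. A law belongs to $\mathcal B$ exactly when the conditionals of $X$ given $Y$ share one shape, up to location and scale. The evidence therefore behaves like the variance of this shape. We bound it below by comparing pairs of conditionals of $P_\alpha$, which needs no regularity of the rival model. We bound it above by constructing a rival with the average shape.

## 3. Algorithm

We now collect this evidence from a sample of size $n$. Like HECI, we bin the domain of the presumed cause and search over segments. We score changes in conditional shape, which requires no fitted functions. We describe the score for a presumed direction $U\to V$.

### 3.1. Binning

Cut the $U$-axis into bins $[i/n,(i+1)/n)$ and keep those with at least nine points. In each kept bin, take the nine points with the smallest sample indices, with responses $V_1,\dots,V_9$. Set

$$Z_i=2V_{3i-2}-V_{3i-1}-V_{3i}\quad(i=1,2,3),\qquad W=Z/|Z| .$$

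The unit vector $W$ does not depend on the location or scale of the responses.

### 3.2. Scoring Segments

Let $\varphi$ be the feature map of the kernel $e^{-|W-W'|^2}$. A *segment* $J$ is a run of consecutive kept bins. Let $\bar\varphi_J$ be the mean of $\varphi(W)$ over $J$, and $\bar\varphi$ its mean over all kept bins. Define

$$\mathit{Score}_{U\to V}=\max_J\Big(\|\bar\varphi_J-\bar\varphi\|-7\sqrt{\tfrac{\log n}{|J|}}\Big)_+ ,$$

with value zero if no bin is kept. We output the direction with the lower score, and abstain on a tie.

### 3.3. Sample Size

Let $\mathcal B_{\alpha,L}\subset\mathcal B$ consist of the models $X=g(Y)+\alpha t(Y)M$ such that

- $t\ge1/L$;
- $\mathbb R$ splits into at most $L$ intervals on which $g$ and $\log t$ are $L$-Lipschitz;
- the root density $\rho$ of $M$ is absolutely continuous, with $\|\rho'\|+\|u\rho'\|\le L$.

**Theorem 4.** *Fix a model with exponent $k$ and a sufficiently large $L$. Let $\alpha\to0$ and $n=n(\alpha)\ge2$.*

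*(a) There are $Q_\alpha\in\mathcal B_{\alpha,L}$ such that the two error probabilities of any test between $P_\alpha$ and $Q_\alpha$ sum to at least $1-O(\sqrt{n\alpha^k})$.*

*(b) Suppose that $n\alpha^k/\log n\to\infty$, and put $\eta=\log n/(n\alpha)$. Then*

$$P_\alpha\big(\mathit{Score}_{X\to Y}<\eta<\mathit{Score}_{Y\to X}\big)\to1,\qquad \inf_{Q\in\mathcal B_{\alpha,L}}Q\big(\mathit{Score}_{Y\to X}<\eta\big)\to1 .$$

Thus one test separates $P_\alpha$ from all of $\mathcal B_{\alpha,L}$ at the optimal sample size, up to a factor $\log(1/\alpha)$. Comparing the two scores needs no knowledge of $\alpha$, $k$ or the model. Conversely, any method that reliably outputs $X\to Y$ from $o(\alpha^{-k})$ samples also does so on data generated by the reverse model $Q_\alpha$.

### 3.4. Complexity

The quantity $\|\bar\varphi_J-\bar\varphi\|^2$ is the mean of the centered Gram matrix over $J\times J$. With two-dimensional prefix sums, each segment takes constant time, so the algorithm runs in $O(n^2)$.

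## 4. Related Work

The closest works are Xu et al. (2022) and Blöbaum et al. (2018), from which we take the model and the limit $\alpha\to0$. They compare specific population scores. Daniušis et al. (2010) orient noiseless and low-noise relations by additionally postulating that $p$ and $f$ are independent. Kap et al. (2021) observe experimentally that residual independence methods can fail at low noise. Theorem 4 gives a reason that applies to all methods.

Following Hoyer et al. (2009) for additive noise, identifiability of location-scale models was studied for Gaussian noise by Khemakhem et al. (2021), and through a differential equation by Immer et al. (2023) and Strobl & Lasko (2023). Chikahara (2026) treats piecewise variances with Gaussian noise. Xia et al. (2026) show that bounded support helps, which Theorem 1 quantifies for hard edges. Lin et al. (2025) exploit the anti-causal skewness that also underlies our $A_1$. Prakash et al. (2026) develop statistical inference for the direction, and Schultheiss & Bühlmann (2023) show that Gaussian scores can prefer the wrong one. To our knowledge, no earlier work determines the distance to the anti-causal class, or the optimal sample size, as a function of the noise level.

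Several of our tools are standard. Projecting out location and scale is the efficient-score construction (Bickel et al., 1993). The condition $A_1=0$ is akin to Anscombe's (1964) parametrization that removes the cubic term of a log-likelihood. Recovering a shape from invariant statistics is classical (Kotlarski, 1967; Zinger & Kagan, 1977), and Lemma 3 adapts that argument. Kernel mean comparisons follow Gretton et al. (2012).

## 5. Examples

We evaluate the theorems in closed form in place of experiments. Let $X$ be logit-normal on $(0,1)$ and let $N$ be Gaussian.

| $f(x)$ | $s(x)$ | leading term of $\mathcal E(\alpha)$ |
|---|---|---|
| $x$ | step function | $c_1\,\alpha$ |
| $e^x$ | $1$ | $\frac38\mathrm{Var}(e^{-X})\,\alpha^2$ |
| $x$ | $e^{x/2}$ | $\frac38\mathrm{Var}(e^{X/2})\,\alpha^2$ |
| $e^x$ | $e^{x/2}$ | $\frac1{96}\mathrm{Var}(e^{-X})\,\alpha^4$ |
| $x$ | $1+x$ | $\frac1{24}\mathrm{Var}(18B_1+9B_2+B_3)\,\alpha^6$ |
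| $x$ | $1$ | $\frac1{24}\mathrm{Var}\big((\log p)'''\big)\,\alpha^6$ |

Row four combines the asymmetries of rows two and three, and has less evidence than either. Row five is the fan. There $1+X=(1+Y)/(1+\alpha N)$ has the form of an anti-causal model, and only the weak dependence between $N$ and $Y$ reveals the direction.

The rates depend strongly on the setting. With any admissible non-Gaussian noise, rows two to six have exponent 2. With a uniform cause, every row has exponent 1.

## 6. Conclusion

We determined the causal evidence in abrupt and smooth heteroscedastic models at small noise, with exact constants. It has one of four orders, and a single algorithm attains all four. Heteroscedasticity helps most when it is abrupt, and when it is smooth it can erase the leading evidence from non-linearity.

A logarithmic gap remains in Theorem 4, and the algorithm's constants are chosen for the proof rather than for small samples. We do not treat kinks, heavy tails or critical points of $f$. Our results concern what any score can achieve, and do not decide the conjecture of Xu et al. about the sign of their score.

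## A. Evidence

### A.1. Distance to the Anti-Causal Class

We use the coordinates $\xi=f^{-1}(y)$ and $u=(\xi-x)/\alpha$ for abrupt models, or $u=(\xi-x)/(\alpha\sigma(\xi))$ for smooth ones. Let $R_\alpha$ be the root density of $P_\alpha$ in these coordinates, with slices $R_{\alpha,\xi}=R_\alpha(\xi,\cdot)$.

Let $\mathcal K\subset L^2(\mathbb R^2)$ be the cone of functions $a(\xi)\,T_{\theta(\xi)}\rho(u)$, with $a,\rho\in L^2$ and $\theta$ measurable. Put $d(R)=\mathrm{dist}(R,\mathcal K)$. The root densities of $\mathcal B$ are the non-negative unit vectors of $\mathcal K$, and $\mathcal K$ is closed under absolute values. Hence

$$\mathcal E(\alpha)=2-2\sqrt{1-d(R_\alpha)^2},\tag{3}$$

and it suffices to find the asymptotics of $d(R_\alpha)^2$. Define the symmetric, continuous function

$$\Gamma(v,v')=\|v\|^2\|v'\|^2-\sup_\theta\langle v,T_\theta v'\rangle^2=\|v'\|^2\inf_{c,\theta}\|v-cT_\theta v'\|^2 .$$

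**Lemma 1.** *For nonzero $R\in L^2(\mathbb R^2)$,*

$$d(R)^2\ge\frac1{2\|R\|^2}\iint\Gamma(R_\xi,R_{\xi'})\,d\xi\,d\xi'.$$

*Proof.* Let $\|a\|=\|\rho\|=1$ and $v_\xi=T_{\theta(\xi)}^{-1}R_\xi$. Applying Cauchy–Schwarz twice,

$$\langle R,aT_\theta\rho\rangle^2\le\int\langle v_\xi,\rho\rangle^2d\xi=\Big\langle\int v_\xi\otimes v_\xi\,d\xi,\ \rho\otimes\rho\Big\rangle\le\Big(\iint\langle v_\xi,v_{\xi'}\rangle^2\Big)^{1/2}.$$

The right side is at most $(\|R\|^4-\iint\Gamma)^{1/2}\le\|R\|^2-\iint\Gamma/(2\|R\|^2)$. Finally, $d(R)^2=\|R\|^2-\sup\langle R,aT_\theta\rho\rangle^2$. ∎

We also use three facts.

**(F1)** If $c_iT_{\theta_i}\psi$ converges in $L^2$ to a nonzero limit, then $\theta_i$ and $c_i$ converge. Indeed, the densities $(T_{\theta_i}\psi)^2$ converge in $L^1$, so Khinchin's convergence of types theorem applies. In particular, $\mathcal C$ is closed.

**(F2)** For Schwartz $v$, the map $\theta\mapsto T_\theta v$ is smooth into $L^2$. Its Taylor polynomial of degree $j$ at $0$ has error at most $C|\theta|^{j+1}$ for all $\theta$. For $|\theta|\ge1$ this holds because $T_\theta$ is unitary.

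**(F3)** The derivative of $(1+e_0)T_{(e_1,e_2)}\psi$ at $e=0$ is

$$\Lambda e=e_0\psi+e_1\psi'+e_2(u\psi'+\psi/2).$$

Its range is $\ker\Pi$. It is injective, since the inner products of $\Lambda e$ with $\psi$, $u\psi$ and $u^2\psi$ are $e_0$, $-e_1/2$ and $e_0-e_2$.

### A.2. Proof of Theorem 1

With $x=\xi-\alpha u$,

$$R_\alpha=\sqrt{f'(\xi)w(x)}\;\psi(z),\qquad z=\frac{u}{s(x)}\int_0^1f'(\xi-t\alpha u)\,dt .$$

At $\alpha=0$ this gives $R_{0,\xi}=\sqrt{p(\xi)/\sigma(\xi)}\,\psi(u/\sigma(\xi))\in\mathcal C$.

We have $|z|\ge c|u|$ and $1+|\xi|\le(1+|x|)(1+|u|)$. By Schwartz decay, $R_\alpha\le C(1+|\xi|)^{-1}(1+|u|)^{-2}$ for $\alpha\in[0,1]$. The same bound holds for $|\partial_\alpha R_\alpha|$ unless $x$ is a knot. Let $\Delta(\xi)$ be the distance from $\xi$ to the knots. Treating $\alpha|u|<\Delta$ and $\alpha|u|\ge\Delta$ separately gives

$$\|R_{\alpha,\xi}-R_{0,\xi}\|^2\le C\alpha^2(1+|\xi|)^{-2}+C(1+\Delta(\xi)/\alpha)^{-3}.\tag{4}$$

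At a knot $x_0$, the same domination gives $R_{\alpha,x_0+\alpha\tau}\to\Phi_\tau$ in $L^2$, uniformly for bounded $\tau$. Let $c_1(\omega)$ be $c_1$ with the integrals restricted to $|\tau|\le\omega$.

*Upper bound.* Take $\rho=\psi$ and optimize each slice. A countable dense set of $\theta$ suffices, so the choice can be made measurable. Using (4) where $\Delta>\omega\alpha$,

$$d(R_\alpha)^2\le\int\mathrm{dist}(R_{\alpha,\xi},\mathcal C)^2d\xi\le\alpha\big(c_1(\omega)+C\omega^{-2}+o(1)\big).$$

*Lower bound.* In Lemma 1, keep the pairs in which exactly one point has $\Delta\le\omega\alpha$. The two orderings cancel the factor $\frac12$. If $\xi'$ is not a knot,

$$\Gamma(R_{\alpha,x_0+\alpha\tau},R_{\alpha,\xi'})\to p(\xi')\,\mathrm{dist}(\Phi_\tau,\mathcal C)^2 .$$

Fatou's lemma gives $\liminf d(R_\alpha)^2/\alpha\ge c_1(\omega)$. Letting $\omega\to\infty$ proves the limit, which is finite by (4).

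*Positivity.* Take a knot at which the model is abrupt. The two functions spliced in $\Phi_\tau$ are not identical, as their squares have masses $p_\pm$ and second moments $p_\pm\sigma_\pm^2$. Hence $\Phi_\tau$ has a jump for all $\tau$ in a nonempty open set. As $\mathcal C$ is closed and consists of continuous functions, $c_1>0$. ∎

### A.3. Expansions for Smooth Models

Expanding (1) gives

$$A_1=\sigma\Big(\frac{s'}s-\frac{f''}{2f'}\Big),\qquad A_2=\sigma^2\Big(\frac{f'''}{6f'}-\frac{f''s'}{2f's}+\frac{s'^2}{s^2}-\frac{s''}{2s}\Big).$$

Substituting $\sigma f''/f'=2(A_1-\sigma')$ and $\sigma s'/s=2A_1-\sigma'$ yields (2).

Call a continuous function on $I$ *tame* if it is $O(p^{-\epsilon})$ for every $\epsilon>0$. Tame functions form an algebra that contains $A_j$, $B_j$ and their derivatives. Multiplied by $\sqrt p$, they are bounded and square integrable. Call $h_\xi(u)$ *simple* if it is a finite sum of products of a tame function of $\xi$ and a Schwartz function of $u$. Expressions with a factor $\sqrt{p(\xi)}$ are zero outside $I$.

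Write $G_\alpha\equiv_jG'_\alpha$ if $\|G_{\alpha,\xi}-G'_{\alpha,\xi}\|\le\alpha^{j+1}b(\xi)$ for a bounded, square integrable $b$.

With $x=\xi-\alpha\sigma(\xi)u$,

$$R_\alpha=\sqrt{s(\xi)}\sqrt{w(x)}\;\psi(z),\qquad z=\frac{\sigma(\xi)u}{s(x)}\int_0^1f'(\xi-t\alpha\sigma(\xi)u)\,dt .$$

Here $\sqrt w$ and $\psi$ are Schwartz, $|z|\ge c|u|$, and each $\alpha$-derivative of $x$ and $z$ is bounded by a polynomial in $|u|$. As in A.2, this gives $|\partial_\alpha^jR_\alpha|\le C_j(1+|\xi|)^{-1}(1+|u|)^{-1}$ for every $j$.

By Taylor's theorem, $R_\alpha$ is therefore $\equiv_j$ to $\sqrt p$ times a polynomial in $\alpha$ with simple coefficients. By (F2), the same holds for $T_{\theta_\alpha(\xi)}R_{\alpha,\xi}$ whenever $\theta_\alpha$ is a polynomial in $\alpha$ with tame coefficients and $\theta_0=0$. (Set $\theta_\alpha=0$ outside $I$.) The coefficients can be computed pointwise from

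$$z=u+\sum_{i=1}^3\alpha^iA_iu^{i+1}+O(\alpha^4),\qquad \log\frac{w(x)}{w(\xi)}=\sum_{i=1}^3\frac{(-\alpha u)^i}{i!}B_i+O(\alpha^4).\tag{5}$$

**Lemma 2.** *Suppose that for some $j\ge1$,*

$$T_{\theta_\alpha(\xi)}R_{\alpha,\xi}\equiv_j\sqrt{p(\xi)}\;a_\alpha(\xi)\,(\rho_\alpha+\alpha^jh_\xi).\tag{6}$$

*Here $h$ is simple, $a_\alpha-1$ is $\alpha^2$ times a tame function, and $\rho_\alpha(u)$ is a polynomial in $\alpha$ with Schwartz coefficients and $\rho_0=\psi$. Then $\mathcal E(\alpha)/\alpha^{2j}\to\mathrm{Var}(\Pi h_X)$.*

*If moreover $N$ is Gaussian and $\rho_\alpha=\psi$, then $\mathcal E_G(\alpha)/\alpha^{2j}\to\mathrm E\|\Pi h_X\|^2$.*

*Proof.* The function $d$ is 1-Lipschitz and invariant under applying $T$ to slices. We may thus replace $R_\alpha$ by the right side $\tilde R_\alpha$ of (6), whose norm tends to 1.

*Upper bound.* By (F3), $h_\xi=\Pi h_\xi+\Lambda e(\xi)$ with $e$ tame. Let $\bar h=\mathrm E\,\Pi h_X$. By (F2),

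$$\sqrt p\,a_\alpha(1+\alpha^je_0)\,T_{\alpha^j(e_1,e_2)}(\rho_\alpha+\alpha^j\bar h)\ \equiv_j\ \tilde R_\alpha-\alpha^j\sqrt p\,(\Pi h_\xi-\bar h).$$

The left side lies in $\mathcal K$, so $\limsup d(\tilde R_\alpha)^2/\alpha^{2j}\le\mathrm{Var}(\Pi h_X)$.

*Lower bound.* Fix $\xi,\xi'\in I$, and let $v=\rho_\alpha+\alpha^jh_\xi$ and $v'=\rho_\alpha+\alpha^jh_{\xi'}$. Choose $c,\theta$ that minimize $\|v-cT_\theta v'\|$ up to $\alpha^{j+1}$. This norm is $O(\alpha^j)$, so $cT_\theta\psi\to\psi$. By (F1), $e=(c-1,\theta)\to0$. By (F2),

$$v-cT_\theta v'=\alpha^j(h_\xi-h_{\xi'})-\Lambda e+o(|e|).$$

Injectivity of $\Lambda$ forces $e=O(\alpha^j)$. Applying $\Pi$ gives

$$\liminf\Gamma(v,v')/\alpha^{2j}\ge\|\Pi(h_\xi-h_{\xi'})\|^2.$$

With $X'$ an independent copy of $X$, Lemma 1 and Fatou's lemma yield

$$\liminf d(\tilde R_\alpha)^2/\alpha^{2j}\ge\tfrac12\mathrm E\|\Pi h_X-\Pi h_{X'}\|^2=\mathrm{Var}(\Pi h_X).$$

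For $\mathcal E_G$, identity (3) holds with $d(R)^2$ replaced by $\int\mathrm{dist}(R_\xi,\mathcal C)^2d\xi$. Use the upper bound with $\bar h=0$, and the lower bound with $v'=\psi$ and Fatou's lemma in $\xi$ alone. ∎

### A.4. Proof of Theorem 2

By (5), relation (6) holds with $j=1$, $\theta_\alpha=0$, $a_\alpha=1$, $\rho_\alpha=\psi$ and

$$h_\xi=A_1u^2\psi'-\tfrac12B_1u\psi .$$

Lemma 2 gives the formula for $c_2$.

For Gaussian $N$, $\ker\Pi$ is spanned by $\psi,u\psi,u^2\psi$. Let $H_i$ be the monic Hermite polynomials. The functions $H_i\psi$ are orthogonal with squared norms $i!$, and

$$\Pi(u^3\psi)=H_3\psi,\qquad\Pi(u^4\psi)=H_4\psi,\qquad\Pi(u^5\psi)=(H_5+10H_3)\psi.\tag{7}$$

Hence $\Pi h_\xi=-\frac12A_1H_3\psi$ and $c_2=\frac32\mathrm{Var}(A_1)$.

Now let $N$ be non-Gaussian. We claim that $\Pi(u\psi)\neq0$. Otherwise $(u-a)\psi=(b+cu)\psi'$ for some constants. If $c=0$, then $N$ is Gaussian. If $c\ne0$, then $\psi=C_\pm|u-u_0|^\gamma e^{u/c}$ on the two sides of $u_0=-b/c$. Decay forces one of $C_\pm$ to vanish, and smoothness at $u_0$ then forces the other to vanish. This is impossible.

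Suppose that $c_2=0$. Then $\Pi h_\xi$ is constant on $I$. Its inner product with $\Pi(u\psi)$ gives $B_1=aA_1+b$ for some constants $a,b$. Dividing by $\sigma$ and integrating,

$$\log w=\frac a2\log\frac{s^2}{f'}+b\int\frac{dx}\sigma+\text{const}.$$

This is a bounded function plus a monotone one. But $\log w\to-\infty$ at both ends of $I$, a contradiction. ∎

### A.5. Proofs of Theorem 3 and Proposition 1

For Gaussian noise, (5) shows that, up to $O(\alpha^4)$, the function $\log(\sqrt{2\pi}R_\alpha^2/p)$ equals

$$-\frac{u^2}2-\alpha(A_1u^3+B_1u)+\alpha^2\Big[\frac{B_2}2u^2-\Big(A_2+\frac{A_1^2}2\Big)u^4\Big]-\alpha^3\Big[\frac{B_3}6u^3+(A_3+A_1A_2)u^5\Big].$$

Take $\theta_\alpha=(-\alpha B_1,\alpha^2\lambda)$ with $\lambda=3A_1B_1+B_2/2$. Applying $T_{\theta_\alpha}$ replaces $u$ by $u-\alpha B_1+\alpha^2\lambda u+O(\alpha^4)$ and adds $\alpha^2\lambda$. The result is

$$-\frac{u^2}2-\alpha A_1u^3+\alpha^2\Big[\lambda+\frac{B_1^2}2-\Big(A_2+\frac{A_1^2}2\Big)u^4\Big]+\alpha^3\Big[Gu+Fu^3-(A_3+A_1A_2)u^5\Big].\tag{8}$$

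Here $G=-3A_1B_1^2-B_1B_2$, and the coefficient of $\alpha^3u^3$ is

$$-3A_1\lambda+(4A_2+2A_1^2)B_1-B_3/6=F.$$

We exponentiate half of (8), set $a_\alpha=1+\alpha^2(\lambda/2+B_1^2/4)$, and collect the terms with constant coefficients in $\rho_\alpha$.

*(a)* If $A_1$ is constant, (6) holds with $j=2$ and $h_\xi=-\frac12A_2u^4\psi$. Lemma 2 and (7) give $c_4=6\,\mathrm{Var}(A_2)$. If $s^2\propto f'$, then $A_1=0$ and $\sigma\propto(f')^{-1/2}$. Thus $\sigma''/\sigma=-Sf/2$, and (2) gives $A_2=-\sigma^2Sf/12$.

*(b)* If $A_2$ is constant too, (6) holds with $j=3$ and $h_\xi=\frac12(Gu+Fu^3-A_3u^5)\psi$. By (7),

$$\Pi h_\xi=\tfrac12\big[(F-10A_3)H_3-A_3H_5\big]\psi,$$

whose variance is $c_6$.

*(c)* Suppose that $c_6=0$. Then $F-10A_3$ is constant on $I$. This is a linear third-order differential equation for $\log w$. Its coefficients are smooth on $\mathbb R$, and its leading coefficient $-\sigma^3/6$ never vanishes. So $\log w$ stays bounded near any finite endpoint of $I$. Since $p$ vanishes at such a point, $I=\mathbb R$.

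The bounded function $\log(s^2/f')$ has derivative $2A_1/\sigma$, so $A_1=0$. By (2), $\sigma\sigma''$ is constant. Thus $\sigma$ is bounded and either convex or concave on $\mathbb R$, hence constant. As $s\sigma=s^2/f'$ is constant, so are $s$ and $f'$.

All $A_i$ now vanish, and $F=-B_3/6$ is constant. Therefore $\log p$ is a polynomial of degree at most three, and integrability makes $X$ Gaussian. So $(X,Y)$ is bivariate Gaussian, and its law lies in $\mathcal B$. ∎

For Proposition 1, apply the last part of Lemma 2 and (7). We have $\rho_\alpha=\psi$ for $j=1$ always, and for $j=2$ when $A_1=0$. A Möbius map satisfies $(f(\xi)-f(x))^2=f'(\xi)f'(x)(\xi-x)^2$. Together with $s^2\propto f'$, this makes the left side of (1) equal to $t$. Then all $A_i$ vanish, and for $j=3$ we have $\rho_\alpha=\psi$ and $\Pi h_\xi=-B_3H_3\psi/12$. ∎

## B. Sample Size

### B.1. Proof of Theorem 4(a)

The errors of any test sum to at least $1-\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge1-\sqrt{nH^2(P,Q)}$. It suffices to find $Q_\alpha\in\mathcal B_{\alpha,L}$ with $H^2(P_\alpha,Q_\alpha)=O(\alpha^k)$.

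For $k\in\{1,2\}$, take the law with root density $R_0$. Under it, $\xi=f^{-1}(Y)$ has density $p$ and $X=\xi-\alpha\sigma(\xi)N$ with $N\perp\!\!\!\perp Y$. The bound follows from (4) and from A.3, respectively.

For $k=2j\in\{4,6\}$, we use (6) and truncate $\theta_\alpha$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $(m,l)=\chi(p/\alpha^{14})\,\theta_\alpha$. Let $Q_\alpha$ have root density proportional to $|\sqrt p\,a_\alpha T_{(m,l)}^{-1}\rho_\alpha|$.

Without truncation, this function is within $O(\alpha^j)$ of $R_\alpha$ by (6). Truncation changes it by a function of squared norm at most

$$C\int_{p\le2\alpha^{14}}p\,a_\alpha^2\le C'\int_{p\le2\alpha^{14}}p^{3/4}\le C''\alpha^7\int p^{1/4}=O(\alpha^7).$$

Normalizing at most doubles the distance, so $H^2=O(\alpha^k)$.

Under $Q_\alpha$, we have $X=\xi-\alpha\sigma m+\alpha\sigma e^lM$, where $-M$ has root density $|\rho_\alpha|/\|\rho_\alpha\|$. On $\{p\ge\alpha^{14}\}$, tame functions are $O(\alpha^{-1/4})$. So is the derivative of the cutoff, which is $O(|(\log p)'|)$. Hence $m$, $l$ and their derivatives are bounded uniformly in $\alpha$, and $Q_\alpha\in\mathcal B_{\alpha,L}$ for large $L$ and small $\alpha$. ∎

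### B.2. The Statistic $W$ Detects Shape

For nonzero $v\in L^2$, let $\Psi(v)=\mathrm E\varphi(W)$, where $W$ is computed from nine independent draws with density $v^2/\|v\|^2$. The map $\Psi$ is a bounded polynomial in $v$ divided by $\|v\|^{18}$, so it is continuously differentiable. Also $\Psi(cT_\theta v)=\Psi(v)$ for $c\neq0$.

**Lemma 3.** *(a) If $v\ge0$ is nonzero and bounded, $v^2$ has an exponential moment, and $\Psi(v)=\Psi(\psi)$, then $v\in\mathcal C$.*

*(b) If $h$ is Schwartz, vanishes wherever $\psi$ does, and $D\Psi(\psi)h=0$, then $\Pi h=0$.*

*Proof.* The Gaussian kernel has a nowhere vanishing Fourier transform, so its mean embedding is injective on finite signed measures. Thus $\Psi$ determines the law of $W$, and $D\Psi$ determines the derivative of that law.

Under $\psi^2$, let $K_\pm(t)=\mathrm E[|Z_1|^{it};\pm Z_1>0]$ and $K=K_++K_-$. These functions determine the law of $Z_1$. They are analytic on $\mathbb R$, because $Z_1$ has a bounded density and finite moments. Moreover,

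$$K_\pm(t)K(t')K(-t-t')=\mathrm E\big[|W_1|^{it}|W_2|^{it'}|W_3|^{-i(t+t')};\ \pm W_1>0\big].\tag{9}$$

The $r$-th cumulant of $Z_1$ is $2^r+2(-1)^r$ times that of a single draw. This factor is nonzero for $r\ge2$.

*(a)* Mark the corresponding quantities for $v$ with a tilde, and let $\beta=\log(\tilde K/K)$ near $0$. Summing (9) over both signs gives

$$\beta(t)+\beta(t')+\beta(-t-t')=0.\tag{10}$$

Differentiating in $t$ and $t'$ gives $\beta''=0$. Since $\beta(0)=0$ and $\beta(-t)=\overline{\beta(t)}$, we get $\beta(t)=ict$ with $c$ real.

Now (9) at $t'=0$ gives $\tilde K_\pm=e^{ict}K_\pm$ near $0$, and everywhere by analyticity. So $\tilde Z_1$ has the law of $e^cZ_1$. A draw from $v^2/\|v\|^2$ therefore has the same cumulants of order $r\ge2$ as $e^cN$. Both have exponential moments, so their laws agree up to a shift.

*(b)* Adding $\Lambda e$ to $h$ affects neither hypothesis nor conclusion, because $\psi\ge0$ implies that $\psi'$ vanishes wherever $\psi$ does. So assume $h\perp\psi$. Let dots denote derivatives at $\epsilon=0$ along $\psi+\epsilon h$. The derivative of the density is $2\psi h$, and $\dot K_\pm$ are analytic as before.

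By (9), $\beta=\dot K/K$ satisfies (10). As in (a), we obtain $\dot K_\pm=ictK_\pm$ with $c$ real. The direction $u\psi'+\psi/2$ gives $\dot K_\pm=-itK_\pm$. After adding a multiple of it to $h$, the law of $Z_1$ has derivative zero. So do all cumulants of order $r\ge2$ of a single draw. Adding a multiple of $\psi'$ makes the derivative of the mean zero too.

Thus all moments of $\psi h$ vanish. By Cauchy–Schwarz, $|\psi h|$ has an exponential moment, so $\psi h=0$. Hence the modified $h$ is zero, and the original one lies in $\ker\Pi$. ∎

### B.3. Proof of Theorem 4(b)

For a direction $U\to V$, condition on all values of $U$. The vectors $\varphi(W)$ of the kept bins are then independent and have norm 1. Write $\mu_J$ for the conditional expectation of $\bar\varphi_J$.

*Concentration.* The conditional mean of $\|\bar\varphi_J-\mu_J\|$ is at most $|J|^{-1/2}$. By McDiarmid's inequality, this norm exceeds its mean by $t$ with probability at most $e^{-|J|t^2/2}$. There are at most $n^2$ segments. For large $n$, with probability at least $1-1/n$,

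$$\|\bar\varphi_J-\mu_J\|\le3\sqrt{\log n/|J|}\quad\text{for all segments }J.\tag{11}$$

*Correct direction.* Let $Q\in\mathcal B_{\alpha,L}$, and bin by $Y$. We have $\|T_{(m,l)}\rho-\rho\|\le|m|\|\rho'\|+|l|\|u\rho'+\rho/2\|$. So in all but at most $L$ bins, the nine conditional laws are within Hellinger distance $O(1/(n\alpha))$ of one increasing affine image of $M$. In these bins, the conditional mean of $\varphi(W)$ is $\Psi(\rho)+O(1/(n\alpha))$.

Applying (11) to $J$ and to the segment of all kept bins gives

$$\|\bar\varphi_J-\bar\varphi\|\le O\big(1/(n\alpha)\big)+4L/|J|+6\sqrt{\log n/|J|}.$$

For large $n$ the penalty absorbs the last two terms. Hence $\mathit{Score}_{Y\to X}=O(1/(n\alpha))<\eta$, with a constant that depends only on $L$. With $X$ and $Y$ exchanged, $P_\alpha$ itself lies in $\mathcal B_{\alpha,L}$. This gives the claim for $\mathit{Score}_{X\to Y}$ under $P_\alpha$.

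*Wrong direction.* Consider $\mathit{Score}_{Y\to X}$ under $P_\alpha$. Replacing $X$ by $-X$ leaves the score unchanged, so we may take the response to be increasing in $u$. Put $(\gamma,\delta)=(1,\alpha)$ if $k=1$, and $(\gamma,\delta)=(\alpha^{k/2},1)$ otherwise. Then $\delta\gamma^2=\alpha^k$ and $\eta=o(\alpha^{k-1})=o(\gamma)$.

We claim that there are $c>0$, intervals $I_1,I_2$ of length at least $c\delta$, and vectors $\nu_1,\nu_2$ such that, for small $\alpha$ and all $\xi\in I_i$,

$$\|R_{\alpha,\xi}\|\ge c,\qquad\|\Psi(R_{\alpha,\xi})-\nu_i\|\le c\gamma,\qquad\|\nu_1-\nu_2\|\ge4c\gamma.\tag{12}$$

For $k=1$, choose a knot $x_0$ and a value $\tau_0$ such that $\Phi_{\tau_0}$ has a jump. Lemma 3(a) gives $\nu_1=\Psi(\Phi_{\tau_0})\ne\Psi(\psi)=\nu_2$. Take $I_1=x_0+\alpha[\tau_0-\epsilon,\tau_0+\epsilon]$ with $\epsilon$ small. Take for $I_2$ a compact interval without knots on which $p>0$. Then (12) follows from the convergence in A.2 and the continuity of $\tau\mapsto\Phi_\tau$ in $L^2$.

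For $k=2j$, relation (6) gives, uniformly on compact subsets of $I$,

$$\Psi(R_{\alpha,\xi})=\Psi(\rho_\alpha)+\alpha^jD\Psi(\psi)h_\xi+o(\alpha^j).$$

Since $c_k>0$, there are $\xi_1,\xi_2\in I$ with $\Pi h_{\xi_1}\neq\Pi h_{\xi_2}$. Each $h_\xi$ vanishes wherever $\psi$ does, so Lemma 3(b) gives $D\Psi(\psi)h_{\xi_1}\ne D\Psi(\psi)h_{\xi_2}$. Small fixed intervals around $\xi_1$ and $\xi_2$ then satisfy (12).

By (12), the density of $Y$ is bounded below on $f(I_i)$. Each bin inside $f(I_i)$ is therefore kept with probability bounded away from zero. These events are pairwise negatively correlated, because multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). As $n\delta\to\infty$, Chebyshev's inequality shows that, with probability tending to 1, the kept bins inside $f(I_i)$ form a segment $J_i$ with $|J_i|\ge c'n\delta$.

In the original coordinates, the root density is $\sqrt{w(x)/\alpha}\;\psi\big((y-f(x))/(\alpha s(x))\big)$. Its $y$-derivative has norm $O(1/\alpha)$ in $L^2(dx)$. Within a bin of $J_i$, the conditional laws of $X$ thus differ by $O(1/(n\alpha))=o(\gamma)$ in Hellinger distance. Hence $\|\mu_{J_i}-\nu_i\|\le c\gamma+o(\gamma)$.

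Finally, $\sqrt{\log n/|J_i|}=o(\gamma)$, because $n\delta\gamma^2/\log n\to\infty$. So (11) and (12) give $\|\bar\varphi_{J_1}-\bar\varphi_{J_2}\|\ge2c\gamma-o(\gamma)$. One of the two means is at least half that far from $\bar\varphi$. Therefore, with probability tending to 1,

$$\mathit{Score}_{Y\to X}\ge c\gamma-o(\gamma)>\eta .\qquad∎$$
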